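# BEATING TREEWIDTH: INFERENCE AND MARGINAL FITTING FOR BINARY VARIABLES ON A FAMILY OF RANDOM GRAPHS

Claude

*Autonomous unpublished manuscript*

Iterative proportional fitting on a decomposable cover takes time exponential in the treewidth. This paper shows that the exponent is not intrinsic. For every $\delta>0$, bounded-degree graphs on $n$ binary variables are constructed whose covers all need more than $2^{n/10000}$ table entries, although a randomized algorithm performs inference on them in expected time $2^{\delta n}$, up to a factor polynomial in the input length. The algorithm accepts every pairwise model whose log-linear coefficients are at most $2^{n^c}$ in absolute value, where $c=c(\delta)>0$. It draws exact samples and approximates the normalizing constant. It also fits any consistent system of edge marginals to accuracy $2^{-n^c}$, with entropy at most that much below the maximum. The main tool is a sparsification theorem for weighted interactions on random lifts.

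## 1. INTRODUCTION

The marginal problem asks for a joint distribution with prescribed low-dimensional marginals. Its maximum entropy solution is the limit of the Iterative Proportional Fitting Procedure (IPFP) [4]. Jiroušek [9] showed that the procedure can be run on the tables of a decomposable cover, now usually called a junction tree. He considered a further reduction of the time complexity probably impossible.

Later results support that opinion under standard complexity hypotheses. The bound $2^k$ for treewidth $k$ cannot be improved to $(2-\varepsilon)^k$ on all graphs at once [11]. Binary inference is superpolynomial in $k$ on every class of graphs of unbounded treewidth [2]. For unbounded alphabets, no recursively enumerable class permits a saving of more than a logarithmic factor in the exponent, and Marx conjectured that only constant factors can be saved [12].

In the other direction, fast matrix multiplication saves a constant factor in the exponent on complete graphs [18]. Larger savings are possible for tables with special algebraic structure (see e.g. [3]).

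The present paper shows that, for binary variables, the graph alone can make the exponent an arbitrarily small fraction of the treewidth. The graphs are specially constructed and random. The tables are worst-case: they may be chosen after the graph, subject only to a mild bound on their magnitude.

Two facts are combined. First, Hamming graphs have large vertex separators but can be divided by cutting a small fraction of their edges. Rosenthal [15] used such graphs to beat treewidth for average-case subgraph isomorphism. Second, on a random lift the nearly optimal states of any model lie in few subcubes, on each of which the model is effectively sparse.

The second fact is the main contribution. For hard constraints, statements of this kind are supplied by the sparsification lemma [8] and the container method [10]. Those arguments rely on forbidden configurations, which a positive model does not have.

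## 2. PAIRWISE MODELS

Let $G=(V,E)$ have $n$ vertices and put $\Omega=\{-1,1\}^V$. An *energy* on $G$ is a function

$$f(x)=\sum_{uv\in E}J_{uv}x_ux_v+\sum_{u\in V}b_ux_u .$$

Write $\|f\|$ for the largest absolute value of a coefficient, $f^*$ for the maximum of $f$, and

$$Z(f)=\sum_{x\in\Omega}e^{f(x)},\qquad P_f=e^f/Z(f),\qquad S(\tau)=\{x: f(x)\ge f^*-\tau n\}.$$

As in [9], $\theta=\{P_e:e\in E\}$ denotes a system of given marginals, $\Pi_\theta$ the set of its solutions, and $P_\theta$ the solution of maximum Shannon entropy $H$. The marginal of $P$ on $e$ is $P^e$. Entropy and the divergence $I(\cdot\|\cdot)$ use natural logarithms. The binary entropy function $h$ uses base 2.

A *cover* is a system of subsets of $V$ that has the running intersection property and contains each vertex and each edge in one of its members.

**Theorem 1.** For every $\delta>0$ there are $c>0$ and an infinite family of graphs of bounded degree with the following properties.

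(a) Every cover of an $n$-vertex member has a set of more than $n/10^4$ variables.

(b) Given an energy $f$ with rational coefficients and $\|f\|\le 2^{n^c}$, one can draw an exact sample from $P_f$. One can estimate $\ln Z(f)$ within $2^{-n^c}$, with failure probability at most $2^{-n}$. If the coefficients are integers, one can also find a maximizer of $f$.

(c) Given rational $\theta$ and $\varepsilon\in[2^{-n^c},1]$, one can, with failure probability at most $2^{-n/2}$, either report correctly that $\Pi_\theta=\emptyset$ or find an energy $f$ such that every $P_f^e$ is within total variation distance $\varepsilon$ of $P_e$. If $\Pi_\theta\ne\emptyset$, then also $H(P_f)\ge H(P_\theta)-\varepsilon$.

The algorithms are randomized and take expected time $2^{\delta n}$ times a polynomial in the input length. They receive the graph together with its labelled fibres, defined below.

**Remark.** The bound in (b) concerns logarithms of table entries. Positive tables whose entries are quotients of $t$-bit integers give $\|f\|=O(t)$.

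## 3. LIFTED GRAPHS

**Definition.** Let $B$ be a graph and $F$ a graph on $N$ vertices. A *lift* of $B$ with fibre $F$ replaces each vertex of $B$ by a copy of $F$, called a *fibre*, and each edge of $B$ by a perfect matching between the two fibres. The matching edges are called *links*. In a *random lift* the matchings are uniform and independent.

Call a graph *joined* if there is an edge between any two disjoint sets that each contain at least $1/100$ of its vertices. By the expander mixing lemma [7], there are arbitrarily large joined graphs with degrees bounded by an absolute constant.

Let $B_D$ be the graph on $\{0,1\}^D$ in which distinct points are adjacent if their Hamming distance is at most $4\sqrt D$.

McDiarmid's inequality [13] will be used twice. Suppose a function of $k$ independent variables changes by at most $a$ when one variable is changed. Then each one-sided deviation of size $t$ from its mean has probability at most $\exp(-2t^2/(ka^2))$.

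**Lemma 1.** The graph $B_D$ is joined. If $B$ and $F$ are joined, then every cover of every lift has a set of more than $n/10^4$ vertices.

*Proof.* Apply McDiarmid's inequality to the distance from a subset of $\{0,1\}^D$ of density at least $1/100$. The lower tail shows that the mean distance is at most $1.6\sqrt D$. The upper tail then shows that fewer than $1/100$ of the points are farther than $4\sqrt D$.

Deleting at most $1/100$ of the vertices of a joined graph leaves a component with at least $9/10$ of them. Otherwise the components could be divided into two groups, each with at least $1/100$ of the vertices.

Now delete at most $n/10^4$ vertices of the lift. At most $1/100$ of the fibres lose more than $N/100$ vertices. Among the other fibres, a connected collection comprises at least $9/10$ of all fibres. Each of these keeps a component of size at least $0.9N$, and the matchings connect these components. So a component of size at least $0.81n$ remains.

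On the other hand, a cover is a tree decomposition, and therefore deleting a suitable member leaves components of size at most $n/2$. □

## 4. SPARSIFICATION

A *subcube* $Q\subset\Omega$ is obtained by fixing some coordinates. Let $U$ be its set of free coordinates. The *load* of $u\in U$ at scale $\tau$ is

$$\sum_{v\in U:\ uv\text{ is a link}}\min\{1,J_{uv}^2/\tau^2\}.$$

The subcube is *$(K,\eta,\tau)$-sparse* if at most $\eta n$ vertices of $U$ have load greater than $K$. This property depends only on the free set and persists when that set shrinks.

**Theorem 2.** For every $\eta\in(0,1]$ there is $K\ge1$ with the following property. For every graph $B$ and every $d_0$ there is $c_0\in(0,1)$ such that a random lift of $B$, with any fibre of maximum degree at most $d_0$, satisfies the following with probability tending to 1 as $N\to\infty$.

For every energy $f$, every $\tau>0$ with $\max|J_{uv}|\le 2^{n^{c_0}}\tau$, and every distribution $\mu$ on $S(\tau)$, there is a $(K,\eta,\tau)$-sparse subcube $Q$ with $\mu(Q)\ge 2^{-\eta n}$.

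It is essential that $K$ does not depend on $B$.

Two lemmas are needed. The first combines density restoration, as in [6], with a covariance bound in the spirit of [5].

**Lemma 2.** For every distribution $\mu$ on $\Omega$ and $0<\lambda\le1$, there are a subcube $Q$ with $\mu(Q)\ge e^{-2\lambda n}$ and a distribution $\nu$ on $Q\cap\operatorname{supp}\mu$ such that:

(1) every assignment to $j$ free coordinates has $\nu$-probability at most $e^{-\lambda j}$, and in particular free coordinates have means in $[-1+\lambda,1-\lambda]$;

(2) the covariances of $\nu$ satisfy $\sum_v c_{uv}^2\le\lambda^{-2}$ for every $u$.

*Proof.* Let $m(\nu)$ be the mean vector. Among subcubes $Q$ and distributions $\nu$ on $Q\cap\operatorname{supp}\mu$, maximize

$$\lambda\operatorname{codim}Q+\lambda\|m(\nu)\|_2^2-I(\nu\|\mu).$$

The pair $(\Omega,\mu)$ gives a nonnegative value, so $-\ln\mu(Q)\le I(\nu\|\mu)\le2\lambda n$.

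Put $m=m(\nu)$. The squared norm lies above its tangent, so $\nu$ also maximizes $2\lambda\langle m,m(\nu')\rangle-I(\nu'\|\mu)$ over distributions $\nu'$ on $Q$. Hence $\nu\propto\mu e^{2\lambda\langle m,x\rangle}$ on $Q$, and the value at $\nu'$ falls short of the maximum by $I(\nu'\|\nu)$. If $\nu'$ is supported on a subcube of $Q$ with $j$ more fixed coordinates, optimality therefore gives

$$I(\nu'\|\nu)\ge\lambda j+\lambda\|m(\nu')-m\|_2^2 .$$

Conditioning $\nu$ on an assignment proves (1), since $2e^{-\lambda}-1\le1-\lambda$.

For (2), let $z$ be a unit eigenvector of the covariance matrix with eigenvalue $\sigma$. Take $\nu'\propto\nu e^{t\langle z,x\rangle}$ and let $t\to0$. The inequality gives $\sigma/2\ge\lambda\sigma^2$. Thus the operator norm, and with it every row norm, is at most $1/(2\lambda)$. □

**Lemma 3.** For every $\lambda\in(0,1]$ there is $\gamma>0$ with the following property. Let $A\subset\{-1,1\}^k$ have at least $e^{\lambda k/4}$ elements. For $i\le k$ let

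$$g_i=\sum_l a_{il}(\xi_{il}-\mathbb E\xi_{il})$$

be a sum of at most $d$ terms, with $|a_{il}|\le2$ and $\sum_l a_{il}^2\ge1$. Suppose all $\xi_{il}\in\{-1,1\}$ are independent and $|\mathbb E\xi_{il}|\le1-\lambda/2$. Then

$$\Pr\Big(\max_{z\in A}\langle z,g\rangle\le\gamma k/2\Big)\le\exp\big(-\gamma^2k/(32d^2)\big).$$

*Proof.* The variance $\sigma^2$ of $g_i$ is at least $\lambda/2$, and $\mathbb Eg_i^4\le3\sigma^4+16\sigma^2$. Hölder's inequality gives

$$\mathbb E|g_i|\ge\frac{\sigma^2}{\sqrt{3\sigma^2+16}}\ge\frac\lambda{10}.$$

Choose $\kappa\in(0,1/2)$ with $2^{h(\kappa)}<e^{\lambda/4}$. By the Sauer–Shelah lemma [16], a family that shatters no set larger than $\kappa k$ has at most $2^{h(\kappa)k}$ members. So $A$ realizes all sign patterns on some set of at least $\kappa k$ coordinates.

Choose $z\in A$ to agree with the signs of $g$ there, as a function of those coordinates of $g$ only. The other coordinates contribute zero in expectation. Thus the maximum has mean at least $\gamma k$, where $\gamma=\kappa\lambda/10$. Changing one $g_i$ changes the maximum by at most $4d$, and McDiarmid's inequality applies. □

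The idea behind Theorem 2 is as follows. The total energy of $s$ states depends only on their empirical marginals, which take few bits to record whatever the coefficients are. If $Q$ is not sparse, random links allow some of these marginals to be improved while the more heavily weighted ones stay fixed. This fails with probability $e^{-\Omega(sn)}$, which is small enough for a union bound. The use of many replicas to strengthen concentration is due to Subag [17].

*Proof of Theorem 2.* Put $\lambda=\eta/3$, take $\gamma$ from Lemma 3, and set

$$p=\min\{\lambda\eta/16,\ (\lambda\gamma/64)^2\}.$$

Choose $K$ with $pK\ge40$ and $\sqrt{pK/2}\ge256/(\lambda\eta\gamma)$. These constants depend only on $\eta$. Let $d\ge1$ bound the degrees of $B$, and put

$$\Lambda=1+32\sqrt d/\gamma,\qquad s=\lfloor\tfrac1{10}\log_2n\rfloor .$$

The constant $c_0$ is chosen last. All asymptotic estimates are uniform in the lift and in $f,\tau,\mu$.

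Consider a lift on which the assertion fails for some $f,\tau,\mu$. Take $Q$ and $\nu$ from Lemma 2, and let $U$ be the free set. Since $\mu(Q)\ge2^{-\eta n}$, more than $\eta n$ vertices of $U$ have load greater than $K$.

*Step 1: test links.* Select each fibre independently with probability $p$, and let $V_0$ be their union. For $u\in U\setminus V_0$, call $uv$ a *test link* of $u$ if it is a link with $v\in U\cap V_0$ and $J_{uv}\ne0$. Put $w=\tau\sqrt{pK/2}$. Let $W$ consist of those $u\in U\setminus V_0$ for which

$$w_u:=\Big(\sum J_{uv}^2\Big)^{1/2}\ge w,\qquad \sum c_{uv}^2\le10p/\lambda^2,$$

where both sums run over the test links of $u$.

The links at a vertex lead to different fibres. For a vertex of load greater than $K$, the first condition therefore fails with probability at most $4/(pK)\le1/10$, by Chebyshev's inequality for the selected part of the load. The second fails with probability at most $1/10$, by Lemma 2 and Markov's inequality.

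So such a vertex lies in $W$ with probability at least $3/4$, and $|W|-\eta|V_0|/(4p)$ has mean at least $\eta n/2$. Fix a selection that attains this value or more. Then

$$|W|\ge\eta n/2,\qquad |V_0|\le4p|W|/\eta\le\lambda|W|/4. \tag{1}$$

*Step 2: replicas.* The *statistics* of a $V\times s$ sign matrix $X$ are

$$\hat m_v=\frac1s\sum_iX_{vi}\quad(v\in V),\qquad \hat m_{uv}=\frac1s\sum_iX_{ui}X_{vi}\quad(uv\in E).$$

Together they take at most $(s+1)^{n+|E|}=e^{o(sn)}$ values. Put $\hat c_{uv}=\hat m_{uv}-\hat m_u\hat m_v$, so that $|\hat c_{uv}|\le1$.

Let $\pi_t$ be the product distribution on $\{-1,1\}^s$ with coordinate means $t$. For a row $r$ with average $\bar r$, put

$$\pi^*(r)=\pi_{\bar r}(r)=\max_t\pi_t(r)\ge2^{-s}.$$

Call a matrix *balanced* if each row $r$ occurs at most $2N\pi^*(r)$ times in each fibre on which the matrix is defined.

Draw the columns of $X$ independently from $\nu$. The following three statements hold with probability tending to 1.

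(i) *$X$ is balanced.* The number of occurrences of $r$ in a fibre has mean at most $N\pi^*(r)$. In one column, the probability that coordinates $v,v'$ both equal a given sign differs from the product of the two probabilities by $c_{vv'}/4$. The variance of the count is therefore at most $s\sum|c_{vv'}|\le sN^{3/2}/\lambda$, with the sum over that fibre. Chebyshev's inequality and a union bound give failure probability $O(s8^s/\sqrt N)=o(1)$.

(ii) *All but $o(n)$ vertices of $W$ are sound.* Here $u$ is *sound* if its test links satisfy $\sum\hat c_{uv}^2\le16p/\lambda^2$ and $|\hat m_v|\le1-\lambda/2$. By Chebyshev's inequality each vertex of $W$ is unsound with probability $O(1/s)$, and Markov's inequality gives the claim.

(iii) *The set $\mathcal F$ of matrices with the same statistics as $X$ and the same rows on $V_0$ has at least $e^{\lambda s|W|/2}$ restrictions to $W$.* There are at most $2^{s|V_0|}e^{o(sn)}$ possible sets $\mathcal F$. Each value of $X|_W$ has probability at most $e^{-\lambda s|W|}$. By (1), the sets with too few restrictions have total probability at most $e^{-\lambda s|W|/4+o(sn)}$.

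Fix $X$ with these three properties.

*Step 3: separated scales.* For $j\ge0$, let $W_j$ be the class of sound vertices with $2^j\le w_u/w<2^{j+1}$. Only indices $j\le n^{c_0}+\log_2d$ occur. Put $M_j=2^j|W_j|$.

Call a class *rich* if $\mathcal F$ has at least $e^{\lambda s|W_j|/4}$ restrictions to it. The number of restrictions to a union is at most the product of the numbers for its parts. If the rich classes have total size $R$, then (ii) and (iii) give

$$\lambda|W|/2\le R\ln2+\lambda|W|/4+o(n).$$

Hence $R\ge\lambda\eta n/8$. The classes with $M_j<\lambda\eta n/32$ have total size at most $\lambda\eta n/16$. Discard them, and also all classes that are not rich.

Say that indices $i<j$ *conflict* if $M_j<\Lambda M_i$. Repeatedly select a largest remaining class $W_j$ and discard the classes that conflict with it. At most $\log_2\Lambda$ of these have a smaller index, and none is larger than $W_j$. Those with index $i>j$ have size less than $\Lambda2^{j-i}|W_j|$. So each selection removes at most $3\Lambda|W_j|$ vertices, including its own.

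The selected classes thus have total size at least $c_1n$, where $c_1=\lambda\eta/(48\Lambda)$. Each of them is rich and satisfies

$$M_j\ge\frac{\lambda\eta n}{32},\qquad\sum_{i<j,\ i\text{ selected}}M_i\le\frac{M_j}{\Lambda-1}. \tag{2}$$

*Step 4: no improvement is possible.* For selected $j$, let $\mathcal F_j\supset\mathcal F$ consist of the matrices with the same statistics as $X$, except possibly on the test links of selected classes of index at most $j$.

Let $X'\in\mathcal F_j$ have empirical covariances $\hat c'$. Its average energy is at most $f^*$, while that of $X$ is at least $f^*-\tau n$. The vertex statistics agree, so

$$\sum J_{uv}(\hat c'_{uv}-\hat c_{uv})\le\tau n,$$

with the sum over the excepted links. By (2) and the choice of constants, each of the following is at most $\gamma wM_j/8$:

- the number $\tau n$;
- the sum of $J_{uv}\hat c_{uv}$ over the test links of $W_j$, which by soundness is at most $8\sqrt p\,wM_j/\lambda$;
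- the absolute contribution of the classes of smaller index, which is at most $4\sqrt d\,wM_j/(\Lambda-1)$.

For test links of $W_j$, round $J_{uv}/(2^jw)$ away from zero to a multiple $a_{uv}$ of $1/s$. Then $|a_{uv}|\le2$ and $\sum_va_{uv}^2\ge1$. For large $n$ the total rounding error is at most $d|W_j|/s\le\gamma|W_j|/8$. Consequently, every $X'\in\mathcal F_j$ satisfies

$$\sum_{u\in W_j}\sum_{i=1}^sX'_{ui}\sum_va_{uv}(X'_{vi}-\hat m_v)\le\gamma s|W_j|/2. \tag{3}$$

*Step 5: few lifts admit such data.* Orient the edges of $B$ towards the selected fibres where exactly one end is selected, and by a fixed rule otherwise. A *slot* is a vertex together with an outgoing base edge of its fibre. A *wiring* assigns to every slot a head in the target fibre.

Choose the heads independently and uniformly. A random lift is this wiring conditioned on all maps between fibres being bijections. That event has probability $(N!/N^N)^{|E(B)|}\ge e^{-dn}$.

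The preceding steps produce a *record*. It consists of $V_0$, the selected classes with their indices, their test slots with the numbers $a$, and the statistics of $X$. Data belonging to a link are indexed by its slot. The number of possible records is at most

$$2^{|V(B)|}\,(n^{c_0}+\log_2d+2)^n\,(4s+1)^{dn}\,(s+1)^{n+|E|}=\exp\big(c_0n\ln n+o(sn)\big). \tag{4}$$

Fix a record. For any wiring, it defines sets $\mathcal F_j$ through the recorded statistics. Call a $V_0\times s$ matrix $Y$ *suitable for $j$* if it is balanced and its extensions in $\mathcal F_j$ have at least $e^{\lambda s|W_j|/4}$ restrictions to $W_j$.

Let $\mathcal E_j$ be the event that a suitable matrix exists and that, for the lexicographically first such $Y$:

- its rows at the heads of the test slots of $W_j$ have averages of absolute value at most $1-\lambda/2$;
- all its extensions in $\mathcal F_j$ satisfy (3).

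The lift considered in Steps 1–4 satisfies every $\mathcal E_j$ for its own record. Indeed, $X|_{V_0}$ is suitable, every suitable matrix has the recorded row averages, and (3) holds throughout $\mathcal F_j$.

Now expose all slots other than the recorded test slots. Then expose the test slots class by class, in decreasing order of index. Before class $j$ is exposed, $\mathcal F_j$ is known. So are $Y$ and the set $A$ of restrictions of its extensions to $W_j$.

The rows of $Y$ at the new heads are independent, and each equals $r$ with probability at most $2\pi_{\bar r}(r)$. Sum over the at most $s+1$ possible averages of each row. For fixed admissible averages, Lemma 3 applies under the corresponding product distributions, with $k=s|W_j|$. Hence

$$\Pr(\mathcal E_j\mid\text{earlier slots})\le(2s+2)^{d|W_j|}\exp\big(-\gamma^2s|W_j|/(32d^2)\big).$$

Each $\mathcal E_j$ is determined once class $j$ has been exposed. So all these events hold with probability at most $\exp(-c_2sn+o(sn))$, where $c_2=c_1\gamma^2/(32d^2)$ does not depend on $c_0$.

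Take $c_0=\min\{1/2,c_2/20\}$. Since $\ln n\le7s$ for large $n$, a union bound using (4) gives probability $e^{-\Omega(sn)}$. This still tends to zero after division by $e^{-dn}$. □

## 5. SUBCUBES AND BOXES

Fix a small rational $\alpha\in(0,1/12]$. Choose the remaining constants in the following order, taking them rational.

- Choose $\beta\in(0,1/2)$ with $h(\beta)\le\alpha/2$.
- Choose an integer $k\ge8$ and $0<\eta\le\alpha/k$ with $4/k+(\eta+h(4/k))/\alpha<\beta$.
- Take $K$ from Theorem 2.
- Choose $L=2^r\ge1/\alpha$.
- Choose $\zeta\in(0,1/6)$ with $7L\sqrt\zeta\le\alpha/2$ and $L(h(3\zeta)+3\zeta)\le\alpha/4$.
- Choose an integer $D\ge r$ with $4rK/\sqrt D\le\alpha\zeta^2/4$.

The family in Theorem 1 consists of the sufficiently large lifts of $B_D$ that have a joined fibre of degree at most a fixed $d_0$ and satisfy the conclusion of Theorem 2. Lemma 1 proves (a).

In this section $\|f\|\le2^{n^{c_0}}$ and $\tau\ge1$. The term *$\tau$-sparse* abbreviates $(K,\eta,\tau)$-sparse. Running times omit factors polynomial in the input length, and the constant in $2^{O(\alpha n)}$ is absolute.

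**Definition.** A *box* is a product of $L$ nonempty sets of assignments, one for each part of a partition of $V$ into $L$ equal parts. Different boxes may use different partitions.

A box is stored as $L$ lists of length at most $2^{\alpha n}$. Its size can be computed, membership tested, and a uniform element drawn in time $2^{O(\alpha n)}$.

**Lemma 4.** In time $2^{O(\alpha n)}$, a $\tau$-sparse subcube can be partitioned into at most $2^{\alpha n}$ boxes, on each of which $f$ varies by at most $\alpha\tau n$.

*Proof.* Any $r$ coordinates of $\{0,1\}^D$ divide the fibres into $L$ equal parts. For a random choice, each link joins different parts with probability at most $4r/\sqrt D$. Call the contribution of such links to the load the *cut load*.

For some choice, at most $\alpha n/4$ vertices of load at most $K$ have cut load at least $\zeta^2$. Find such a choice by trying them all. Enumerate the values of these vertices and of the at most $\eta n$ vertices of larger load.

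On the remaining free coordinates,

$$f(x)=\sum_{l=1}^Lf_l(x^l)+x^{\mathsf T}Mx .$$

Here $x^l$ is the restriction of $x$ to part $l$, padded with zeros. The symmetric matrix $M$ carries the cut links and has Frobenius norm at most $\zeta\tau\sqrt n$.

Now use Maurey's sampling argument [14]. Form $y$ by keeping each coordinate of $x^l$ with probability $\zeta$ and dividing by $\zeta$. Then

$$\mathbb E\|M(x^l-y)\|_2^2\le\|M\|_F^2/\zeta\le\zeta\tau^2n .$$

By Markov's inequality, some $y$ with at most $3\zeta n$ nonzero entries, all equal to $\pm1/\zeta$, satisfies $\|M(x^l-y)\|_2\le\tau\sqrt{3\zeta n}$. There are at most $2^{(h(3\zeta)+3\zeta)n}$ candidates for $y$.

Classify the assignments $x^l$ by the first candidate that works and by the interval of length $\alpha\tau n/(2L)$ containing $f_l(x^l)$. Only $2^{o(n)}$ intervals occur. Take all products of classes. Including the enumeration, this gives at most $2^{(\eta+\alpha/2)n+o(n)}\le2^{\alpha n}$ boxes.

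For $x,x'$ in one box, the sums of the $f_l$ differ by at most $\alpha\tau n/2$. The quadratic terms differ by

$$|(x+x')^{\mathsf T}M(x-x')|\le2\sqrt n\cdot2L\tau\sqrt{3\zeta n}\le\alpha\tau n/2 .\qquad\square$$

Using Lemma 4 at one scale after another would multiply the number of boxes each time. The next lemma prevents this.

**Lemma 5.** Given at most $2^{2\alpha n}$ boxes contained in $S(\tau)$, one can cover their union by at most $2^{\alpha n}$ subcubes that are $\tau$-sparse, in expected time $2^{O(\alpha n)}$.

*Proof.* Call a box *spread* if every assignment to $j$ of its nonconstant coordinates has probability at most $2^{-\alpha j}$ under the uniform distribution on the box.

First refine the boxes into spread boxes by the procedure of [6]. In each factor, choose a partial assignment of largest size $j$ that is satisfied by at least a fraction $2^{-\alpha j}$ of the remaining elements. Remove those elements as one piece and repeat. Maximality makes each piece spread. Each removal takes at least a fraction $2^{-\alpha n/L}$, so a factor has at most $n2^{\alpha n/L}$ pieces. Products of pieces are spread, and there are at most $n^L2^{3\alpha n}$ of them in total.

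A box $R$ is *near* a subcube $Q'$ if, on all but at most $\beta n$ coordinates fixed by $Q'$, it is constant and agrees with $Q'$. All boxes near $Q'$ are covered by the at most $2^{h(\beta)n}$ subcubes obtained by changing at most $\beta n$ of the fixed values. These subcubes have the same free set as $Q'$.

Let $\mu$ choose a remaining box uniformly and then a uniform point in it. A *trial* draws $k$ independent points from $\mu$ and forms the smallest subcube $Q'$ containing them. It *succeeds* if $Q'$ is $\tau$-sparse and at least a fraction $2^{-\eta n-2}$ of the remaining boxes are near it. Success can be checked directly. After a success, output the subcubes just described and remove the near boxes.

It remains to bound the probability of success. Theorem 2 gives a $\tau$-sparse $Q$ with $\mu(Q)\ge2^{-\eta n}$. With probability at least $2^{-k\eta n}$ all $k$ points lie in $Q$, and then $Q'\subset Q$ is sparse. Condition on this event and draw one more point from $\mu(\cdot\mid Q)$.

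At each coordinate, at most one of the $k+1$ points differs from all the others. By symmetry, the new point has expected Hamming distance at most $n/(k+1)$ from $Q'$. Apply Markov's inequality twice. With conditional probability at least $1/2$, the set $\mathcal N$ of points within distance $4n/k$ of $Q'$ has $\mu(\mathcal N)\ge2^{-\eta n-1}$.

In that case at least a fraction $2^{-\eta n-2}$ of the remaining boxes have at least a fraction $2^{-\eta n-2}$ of their points in $\mathcal N$. Let $R$ be one of them. Since $R$ meets $\mathcal N$, at most $4n/k$ of its constant coordinates disagree with $Q'$. If $Q'$ fixes $j$ of its nonconstant coordinates, spreadness gives

$$2^{-\eta n-2}\le2^{h(4/k)n}\,2^{-\alpha j}.$$

Thus $j+4n/k\le\beta n$ for large $n$, and $R$ is near $Q'$.

A trial therefore succeeds with probability at least $2^{-\alpha n-1}$. At most $n2^{\eta n+2}$ successes remove all boxes, and they produce at most $n2^{\eta n+2+\alpha n/2}\le2^{\alpha n}$ subcubes. □

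## 6. THE INFERENCE ALGORITHM

**Algorithm.**

*Input.* An energy $f$ with $\|f\|\le2^{n^{c_0}}$.

*Output.* At most $2^{2\alpha n}$ boxes that cover $S(1)$, on each of which $f$ varies by at most $2\alpha n$.

I. *Start.* Let $d$ be the degree of $B_D$, and let $\tau$ be the least power of two not below $\sqrt d\,2^{n^{c_0}}$. Then $\Omega$ is $\tau$-sparse. Partition it by Lemma 4.

II. *Refinement.* While $\tau>2$, perform the following steps.

(i) Evaluate $f$ at one representative of each box. Let $f_0$ be the largest value found.

(ii) Discard the boxes whose representatives have value below $f_0-(1/4+\alpha)\tau n$.

(iii) Halve $\tau$. Cover the remaining boxes by Lemma 5, and partition the resulting subcubes by Lemma 4.

*Proof of Theorem 1(b).* The invariant is that there are at most $2^{2\alpha n}$ boxes, that they cover $S(\tau/2)$, and that $f$ varies by at most $\alpha\tau n$ on each.

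The invariant implies $f^*-\alpha\tau n\le f_0\le f^*$. So (ii) keeps every box that meets $S(\tau/4)$, and every box it keeps lies in $S((1/4+3\alpha)\tau)\subset S(\tau/2)$. Thus Lemma 5 applies in (iii), and the invariant is restored. There are $O(n)$ rounds, so the expected time is $2^{O(\alpha n)}$.

Let $R_1,\dots,R_t$ be the final boxes, with representatives $x^1,\dots,x^t$. Define a distribution $q$ as follows. With probability $1/2$ choose a uniform point of $\Omega$. Otherwise choose a uniform box and a uniform point in it. One can sample and evaluate $q$ in time $2^{O(\alpha n)}$.

For $x\in R_i$ one has $P_f(x)\le e^{2\alpha n}/|R_i|$. For $x\notin S(1)$ one has $P_f(x)\le e^{-n}\le2^{-n}$. Therefore

$$P_f\le Cq,\qquad C=2te^{2\alpha n}=2^{O(\alpha n)}.$$

Under $q$, the variable $e^f/q$ has mean $Z(f)$ and variance at most $CZ(f)^2$. For $\rho\le1$, the median of $O(n)$ averages of $O(C/\rho^2)$ draws estimates $\ln Z(f)$ within $\rho$, with failure probability at most $2^{-n}$. The time is $2^{O(\alpha n)}$ whenever $\rho=2^{-o(n)}$.

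For sampling, put

$$\bar Z=2e^{2\alpha n}\sum_i|R_i|e^{f(x^i)}.$$

The states outside $S(1)$ have total weight at most $e^{f^*}$, so $Z(f)\le\bar Z\le2te^{4\alpha n}Z(f)$. Draw $x$ from $q$ and accept it with probability $e^{f(x)}/(C\bar Zq(x))$. This gives an exact sample after $2^{O(\alpha n)}$ expected trials. The acceptance probability is computed with increasing precision until comparison with a uniform random number is decided.

For integer coefficients, run the algorithm on $nf$. Then $f$ varies by less than 1 on each final box and hence is constant there. The best representative is a maximizer.

Finally take $c=c_0/2$, which accommodates the factor $n$, and take $\alpha$ sufficiently small in terms of $\delta$. □

## 7. FITTING THE MARGINALS

The inference algorithm can replace the decomposable cover in a greedy version of IPFP. The analysis follows Csiszár's divergence argument [4].

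*Proof of Theorem 1(c).* Put

$$P'_e=(1-\varepsilon/2)P_e+\varepsilon/8,\qquad\varepsilon'=\frac{\varepsilon^2}{6n(n+|E|)},\qquad\rho=\frac{\varepsilon'^2}{16}.$$

Start with $f=0$. In each step, estimate all entries of all $P_f^e$ within factors $e^{\pm\rho}$, obtaining tables $\hat P^e$. Each entry is, up to a known factor, a ratio $Z(f')/Z(f)$. The energy $f'$ arises by substituting the values of two variables, and $\|f'\|\le3\|f\|$.

If $\|\hat P^e-P'_e\|_1\le2\varepsilon'$ for every edge, output $f$. Otherwise choose a violating edge and add to $f$ the table $g=\ln(P'_e/\hat P^e)$, rounded within $\rho$ to a fixed dyadic grid. Drop its constant term. Report $\Pi_\theta=\emptyset$ if $\|f\|$ exceeds $2n/\varepsilon$ or the number of updates exceeds $4n/\varepsilon'^2$.

This makes $2^{o(n)}$ calls to the estimator of Section 6, all with admissible coefficients and precision. With probability at least $1-2^{-n/2}$ all estimates are correct, which will be assumed from now on. At an output, $\|P_f^e-P'_e\|_1\le3\varepsilon'$, and this gives the claimed accuracy of the marginals.

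Suppose $\Pi_\theta\ne\emptyset$. Let $P_0$ be uniform and put $P'=(1-\varepsilon/2)P_\theta+(\varepsilon/2)P_0$. Its marginals are $P'_e$, and $H(P')\ge H(P_\theta)$ by concavity.

The quantity $\Phi=\mathbb E_{P'}\ln P_f$ starts at $-n\ln2$ and is never positive. At an update, $\|P_f^e-P'_e\|_1\ge\varepsilon'$, and $g$ is within $2\rho$ of $\ln(P'_e/P_f^e)$. By Pinsker's inequality, $\Phi$ increases by

$$\mathbb E_{P'_e}\,g-\ln\mathbb E_{P_f^e}\exp g\ \ge\ I(P'_e\|P_f^e)-4\rho\ \ge\ \varepsilon'^2/4 .$$

So the limit on the number of updates is not exceeded.

Moreover, $-\ln P_f=\ln Z(f)-f$ is nonnegative, and its mean under $P_0$ is at most $-2\Phi/\varepsilon\le2n/\varepsilon$. Every Fourier coefficient of a nonnegative function is bounded in absolute value by its mean. Hence $\|f\|\le2n/\varepsilon$ throughout, and inconsistency is never reported.

At the output, each moment occurring in $f$ differs by at most $3\varepsilon'$ between $P_f$ and $P'$. Therefore

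$$H(P_f)\ge\mathbb E_{P'}(-\ln P_f)-3\varepsilon'(n+|E|)\frac{2n}{\varepsilon}\ge H(P')-\varepsilon\ge H(P_\theta)-\varepsilon .\qquad\square$$

**Remark.** The constants are far too large for practical use. The restriction to $2^{n^c}$ comes from recording the scales in (4), and the proof does not remove it. In particular, Theorem 1 does not decide consistency exactly, and it does not assert that $P_f$ is close to $P_\theta$. Since the boxes depend on $f$, it also leaves open the conjecture of [1] that every linear formulation of the marginal polytope has size exponential in the treewidth.
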